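\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KV}{\hat\theta_{2p}}
\newcommand{\RA}{\bar\theta_{2p}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Instance-optimal bounds for Schatten norm estimation\\ from a Gaussian sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
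We determine how many columns a Gaussian sketch $Y=A\Omega$ must have for
$\|A\|_{2p}^{2p}$ to be estimated from $Y$ to a given relative accuracy. The answer is
an explicit expression in the Schatten norms of $A$, correct up to absolute constants
for every matrix and every $p\ge2$. It is attained by averaging the Kong--Valiant
estimator over all rotations of the sketch, which can be done exactly in polynomial
time. The average satisfies every variance bound that the original estimator satisfies.
It can also need fewer columns, by a factor of order $p^2$ compared with the bound of
Chu and Cortinovis and of order $p$ compared with the exact variance of the original
estimator. We prove sub-Gaussian tail bounds as well, and lower bounds for arbitrary
estimators. Together they give the minimax sketch size jointly in $p$, the dimension,
the accuracy and the failure probability.
\end{abstract}

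\section{Introduction}

Let $A\in\R^{m\times n}$ be a nonzero matrix with singular values
$\sigma_1\ge\sigma_2\ge\cdots$, and let $p\ge2$ be an integer. We study the estimation of
\[
\|A\|_{2p}^{2p}=\sigma_1^{2p}+\sigma_2^{2p}+\cdots=\tr\big((A^TA)^p\big)
\]
from the sketch $Y=A\Omega$, where $\Omega\in\R^{n\times k}$ has independent $N(0,1)$
entries. Only $Y$ is observed. Equivalently, we are given $k$ samples from $N(0,AA^T)$
and want the $p$-th spectral moment of the covariance matrix. Hutchinson's
method~\cite{Hut} needs repeated products with $A$ and is unavailable in this model.

Li, Nguyen and Woodruff~\cite{LNW} observed that products of entries of $Z=Y^TY$ along
cycles are unbiased estimates. Kong and Valiant~\cite{KV} averaged over increasing cycles,
which gives
\begin{equation}\label{eq:KV}
\KV=\binom kp^{-1}\sum_{i_1<\dots<i_p}Z_{i_1i_2}Z_{i_2i_3}\cdots Z_{i_pi_1},
\end{equation}
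a sum that can be evaluated with $p-1$ matrix products. For fixed $p$ and fixed accuracy,
the order $k\asymp n^{1-2/p}$ is sufficient and, in the worst case,
necessary~\cite{KV,LNW}. The variance bound in~\cite{KV}, however, carries the factor
$2^{12p}p^{6p}3^p$ and does not benefit from singular value decay.

Chu and Cortinovis~\cite[Theorem~3]{CC} bounded $\var(\KV)$ in terms of $k$, $p$ and
Schatten norms of $A$ alone. Their expansions in $1/k$ suggest taking $k$ proportional
to $p^2$ for numerically low-rank matrices. Horesh, Kalantzis, Lu and Nowicki~\cite{HKLN}
expressed $\var(\KV)$ as a sum over pairs of cycles and derived a bound that depends
on $n$. For general smooth trace functionals, Koltchinskii~\cite{Kol} obtained optimal
rates when the effective rank is at most of the order of $k$, with constants that depend
on the smoothness. These results leave open which sketch size a given matrix requires,
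and whether $\KV$ attains it.

\paragraph{Contributions.}
We show that the required sketch size for relative accuracy $\eps$ is
\begin{equation}\label{eq:K}
K(A,\eps):=\frac{p^2}{\eps^2}\left(\frac{\|A\|_{4p}}{\|A\|_{2p}}\right)^{4p}
+\sum_{j=2}^p\frac{j}{\eps^{j/p}}\left(\frac{\|A\|_{2j}}{\|A\|_{2p}}\right)^{2j}.
\end{equation}
Let $\RA$ be the average of $\KV$ over all rotations $Y\mapsto YO$ of the sketch. All
constants in the following statements are absolute.
\begin{itemize}
\item The relative standard deviation of $\RA$ is at most $\eps$ once
$k\ge CK(A,\eps)$. No unbiased estimator achieves this at $A$ with $k<K(A,\eps)/96$.
\item Let $L=\log(1/\delta)$. The relative error of $\RA$ is at most $\eps$ with
probability $1-\delta$ once $k\ge C(K(A,\eps/\sqrt L)+p^2L)$. Whenever the first term
dominates, a matching local lower bound holds for all estimators, biased or not.
\item The minimax sketch size over all $n\times n$ matrices is of order
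\begin{equation}\label{eq:minimax}
\frac{p^2L}{\eps^2}+\frac{n}{\big((e+\eps n/\sqrt L)^{1/p}-1\big)^2}.
\end{equation}
\end{itemize}
For comparison, take $A=I_n$ with $p\ge3$ and $n$ large, and put
$w=n^{1-2/p}\eps^{-2/p}$. The bound of~\cite{CC} cannot certify relative standard
deviation $\eps$ unless $k\ge p^2w/e$. No variance bound for $\KV$, however sharp, can do
so unless $k\ge pw/e$, and a median of independent runs multiplies these numbers by $L$.
Our bounds are $O(w)$ for the variance and $O(L^{1/p}w)$ for confidence $1-\delta$.

The averaging itself is a Rao--Blackwell step, and for $p=2$ it gives a familiar
statistic~\cite{BS}. Its evaluation rests on classical identities for zonal polynomials.
The contribution of this paper is the analysis, which is uniform in $A$, $p$, $\eps$
and $\delta$.

\paragraph{Outline.}
Section~\ref{sec:est} defines $\RA$ and explains how to compute it. The bounds are stated
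and proved in Section~\ref{sec:bounds} and evaluated for three kinds of spectra in
Section~\ref{sec:ex}. Section~\ref{sec:disc} discusses their scope.

\section{Notation and the estimator $\RA$}\label{sec:est}

Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $A^TA$, and put
\[
\Lambda=\diag(\lambda_1,\dots,\lambda_n),\qquad
s_j=s_j(A)=\sum_t\lambda_t^j=\|A\|_{2j}^{2j}.
\]
We write $[n]=\{1,\dots,n\}$ and $(k)_r=k(k-1)\cdots(k-r+1)$. The spectral and Frobenius
norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$. The letters
$c$, $C$, $C_0$, $C_1$ denote positive absolute constants, of which $c$ and $C$ may change
from line to line. The symbol $\asymp$ means equality up to such constants.

Assume $k\ge p$. For a tuple $\tau=(i_1,\dots,i_p)$ of distinct elements of $[k]$, let
$Z_\tau=Z_{i_1i_2}\cdots Z_{i_pi_1}$. Then $\E Z_\tau=s_p$ by~\cite{LNW,KV}. With $O$ a
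Haar-distributed $k\times k$ orthogonal matrix, define
\[
\RA:=\E_O\big[(O^TZO)_\tau\big],\qquad U:=\frac1{(k)_p}\sum_\tau Z_\tau .
\]
The average $U$ over all cycles is used only in the analysis.

\begin{lemma}\label{lem:RB}
The estimator $\RA$ is unbiased, and for all $q\ge1$,
\[
\|\RA-s_p\|_{L^q}\le\min\big\{\|\KV-s_p\|_{L^q},\ \|U-s_p\|_{L^q}\big\}.
\]
Among the estimators that are unbiased for all $m\times n$ matrices, it has the smallest
variance at every $A$.
\end{lemma}

\begin{proof}
Permutation matrices are orthogonal, so $\RA$ does not depend on $\tau$. It is therefore
the average over $O$ of $\KV$, and also of $U$, evaluated at $YO$. Since $YO$ has the law
of $Y$, unbiasedness follows, and Jensen's inequality gives the bound.

As a conjugation-invariant polynomial in $Z$, the estimator $\RA$ is a polynomial in the
traces $\tr Z^j=\tr(YY^T)^j$. The matrices with the same column space as $A$ generate all
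nondegenerate centered Gaussian laws on that space. This is a full exponential family, in
which $YY^T$ is complete and sufficient. The last claim is now the Lehmann--Scheff\'e
theorem~\cite{LC}.
\end{proof}

For a partition $\nu$ of $p$, let $J_\nu$ be the zonal polynomial, that is, the Jack
polynomial with parameter $2$ in the $J$-normalization. We evaluate it at the eigenvalues
of a symmetric matrix. For a cell $z=(i,j)$ of $\nu$ with arm length $a$ and leg length
$l$, put $\chi(z)=2j-i-1$ and $H(z)=(2a+l+1)(2a+l+2)$. We use two known identities
(see \cite[Sections VI.10, VII.2 and VII.3]{Mac} and \cite{HSS}):
\[
\tr(\Sigma^p)=\sum_{\nu\vdash p}
\frac{2p\prod_{z\in\nu,\,z\ne(1,1)}\chi(z)}{\prod_{z\in\nu}H(z)}\,J_\nu(\Sigma),
\qquad
\E J_\nu(Z)=J_\nu(AA^T)\prod_{z\in\nu}(k+\chi(z)).
\]
They show that the right-hand side of
\begin{equation}\label{eq:zonal}
\RA=\sum_{\nu\vdash p}
\frac{2p\prod_{z\in\nu,\,z\ne(1,1)}\chi(z)}{\prod_{z\in\nu}H(z)\,(k+\chi(z))}\,J_\nu(Z)
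\end{equation}
is an unbiased function of $YY^T$, so \eqref{eq:zonal} holds by completeness. For $p=2$
it reads $\bar\theta_4=\big(k\tr Z^2-(\tr Z)^2\big)/\big(k(k-1)(k+2)\big)$.

Because $\chi(3,2)=0$, only the shapes $(\nu_1,\nu_2,1,\dots,1)$ contribute
to~\eqref{eq:zonal}. There are $O(p^3)$ such shapes of size at most $p$, and this family
is closed under removing cells. The branching rule~\cite{Sta,KE} states that
\begin{equation}\label{eq:branch}
J_\nu(z_1,\dots,z_i)=\sum_{\nu'}b_{\nu\nu'}\,J_{\nu'}(z_1,\dots,z_{i-1})\,z_i^{|\nu|-|\nu'|},
\end{equation}
where $\nu/\nu'$ ranges over horizontal strips and $b_{\nu\nu'}$ is an explicit product of
$O(p)$ factors. For our shapes the sum has $O(p^2)$ terms. Hence
Algorithm~\ref{alg} takes $O(kp^5)$ arithmetic operations after its first line. This is
$O(pk^3)$ when $k\ge p^2$.

\begin{algorithm}
\caption{Rotation-averaged estimator of $\|A\|_{2p}^{2p}$}\label{alg}
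\begin{algorithmic}[1]
\REQUIRE Sketch $Y\in\R^{m\times k}$ and integer $p\le k$
\STATE Compute the eigenvalues $z_1,\dots,z_k$ of $Z=Y^TY$.
\STATE For $i=1,\dots,k$, use \eqref{eq:branch} to tabulate $J_\nu(z_1,\dots,z_i)$ for all
shapes $(\nu_1,\nu_2,1,\dots,1)$ of size at most $p$.
\STATE Return $\RA$ from \eqref{eq:zonal}.
\end{algorithmic}
\end{algorithm}

\section{Optimal variance and tail bounds}\label{sec:bounds}

We collect the statements in Section~\ref{sec:main} and prove them in
Section~\ref{sec:proofs}.

\subsection{Main results}\label{sec:main}

The main upper bound controls the variance and the higher moments together.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. If $\eps>0$, $q\ge2$ is
an even integer and $k\ge C_0\big(K(A,\eps)+p^2q\big)$, then
\[
\big\|\RA-\|A\|_{2p}^{2p}\big\|_{L^q}\le\frac{\sqrt q}{4}\,\eps\,\|A\|_{2p}^{2p}.
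\]
\end{theorem}

From now on, $0<\delta\le1/4$ and $L=\log(1/\delta)$.

\begin{corollary}\label{cor:upper}
Let $0<\eps\le1$.
\begin{enumerate}
\item[(a)] If $k\ge CK(A,\eps)$, then $\var(\RA)\le\eps^2\|A\|_{2p}^{4p}$.
\item[(b)] If $k\ge C\big(K(A,\eps/\sqrt L)+p^2L\big)$, then
$\Prob\big(|\RA-s_p|>\eps s_p\big)\le\delta$.
\item[(c)] For every $k\ge Cp^2$,
\[
\var(\RA)\le\frac{Cp^2}{k}\|A\|_{4p}^{4p}
+\max_{2\le j\le p}\Big(\frac{Cj^3}{k}\Big)^{2p/j}\|A\|_{2j}^{4p}.
\]
\end{enumerate}
\end{corollary}

The next theorem gives converses to (a) and (b) at each individual matrix.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $k\ge p$. If an estimator is unbiased for all $m\times n$ matrices and has
variance at most $\eps^2\|A\|_{2p}^{4p}$ at $A$, then $k\ge K(A,\eps)/96$.
\item[(b)] There are absolute constants $c,C$ such that the following holds. Let
$0<\eps\le c$, put $K=K(A,\eps/\sqrt L)$, and suppose that $K\ge p^2L$. Let $\mathcal B$
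be the set of matrices $B$ with the same row and column spaces as $A$ such that
\[
BB^T\succeq AA^T,\qquad s_p(B)\ge(1+3\eps)s_p(A),\qquad K(B,\eps/\sqrt L)\le CK .
\]
If $k\le cK$, then no test based on the sketch distinguishes $A$ from $\mathcal B$ with
all error probabilities at most $\delta$. In particular, every estimator has relative
error above $\eps$ with probability above $\delta$, at $A$ or at some $B\in\mathcal B$.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:upper}(b), $\RA$ succeeds at $A$ and at every $B\in\mathcal B$ with
$O(K)$ columns, so the two bounds match. Some comparison set is needed in (b), since a
constant estimator is exact at a single matrix. The hypothesis $K\ge p^2L$ holds for every
$A$ if $L\le1/(4\eps^2)$, by \eqref{eq:Klow} below. It holds for every $\delta$ if
$s_{2p}\ge\eps^2s_p^2$. In the worst case over $A$, no such hypothesis is needed.

\begin{corollary}\label{cor:minimax}
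Let $0<\eps\le c$. The smallest $k$ for which some estimator has relative error at most
$\eps$ with probability at least $1-\delta$, for all $A\in\R^{n\times n}$, is
given by \eqref{eq:minimax} up to absolute constants. The estimator $\RA$ attains it. When
$\eps n\ge2^p\sqrt L$, this sketch size is
$\asymp p^2L/\eps^2+n^{1-2/p}(L/\eps^2)^{1/p}$.
\end{corollary}

Finally, these guarantees cannot be obtained by refining the analysis of $\KV$.

\begin{proposition}\label{prop:KV}
We have $\var(\KV)\ge\binom kp^{-1}s_2^p$. Hence $\var(\KV)\le\eps^2s_p^2$ requires
$k\ge pw/e$, where $w=s_2/(\eps s_p)^{2/p}$.
\end{proposition}

\begin{remark}[Comparison with the bound of Chu and Cortinovis]\label{rem:CC}
By Lemma~\ref{lem:RB}, $\var(\RA)$ never exceeds the bounds for $\var(\KV)$
in~\cite{CC,HKLN,KV}. Now let $p\ge3$. The bound obtained from \cite[Theorem~3]{CC} has
the form $\sum_r\pi_r(B_r-s_p^2)$, where $\pi_r$ is the probability that two random
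$p$-subsets of $[k]$ share $r$ elements. Since $s_2s_{2p-2}\ge s_p^2$, its coefficients
satisfy $B_r\ge s_p^2$ and $B_p\ge s_p^2+p^ps_2^p$. That bound is thus at least
$p^p\binom kp^{-1}s_2^p$, and it certifies accuracy $\eps$ only if $k\ge p^2w/e$. The
corresponding term of \eqref{eq:K} is $2w$.
\end{remark}

\begin{remark}[The rule $k\propto p^2$]\label{rem:rule}
If $\|A\|_4^4\le\varrho\,\sigma_1^4$, then $s_j\le\varrho\lambda_1^j$ for $j\ge2$, and so
$K(A,\eps)\le p^2(\eps^{-2}+\varrho\,\eps^{-1})$. Conversely, $K(A,\eps)\ge p^2/(2\eps)$
for every matrix. The order $p^2$ suggested in~\cite{CC} is therefore sufficient for $\RA$
on numerically low-rank matrices, and it is always necessary in the sense of
Theorem~\ref{thm:lower}.
\end{remark}

\subsection{Proofs of the main results}\label{sec:proofs}

We split $U$ into terms of degree $r=1,\dots,p$ in Section~\ref{sec:split}. A loss of
$C^r$ in the $r$-th term costs only a constant factor in $k$, but a loss of $r!$ must be
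avoided. Section~\ref{sec:compare} gives a comparison principle that reduces the $q$-th
moment of the $r$-th term to a problem in dimension $2rq$. In that dimension, spectral
norm estimates are accurate enough (Section~\ref{sec:moment}). Section~\ref{sec:upper}
completes the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

Throughout, for an accuracy $\eta>0$ we use the scaling
\begin{equation}\label{eq:scale}
\rho=(\eta s_p)^{1/p},\qquad x_t=\lambda_t/\rho,\qquad
\kappa(x)=p^2x^{2p}+\sum_{j=2}^pjx^j .
\end{equation}
Then $K(A,\eta)=\sum_t\kappa(x_t)$. Considering $x\le1$ and $x>1$ separately shows that
$\kappa(x)\ge p^2x^p/2$. As $\sum_tx_t^p=1/\eta$, this gives
\begin{equation}\label{eq:Klow}
K(A,\eta)\ge\frac{p^2}{2\eta}.
\end{equation}
We also need the inequalities
\begin{equation}\label{eq:phi}
\frac12\sum_{j=2}^pjx^j\le(x+x^2+\dots+x^p)^2\le2\sum_{j=2}^pjx^j\qquad(0\le x\le1).
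\end{equation}
They hold because the square equals $\sum_{j=2}^p(j-1)x^j$ plus $1+\sum_{j=2}^pj$ further
monomials, each of which is at most $x^p$.

\subsubsection{Splitting the average over all cycles}\label{sec:split}

By rotational invariance we may assume $A^TA=\Lambda$. Let $\omega_1,\dots,\omega_k$ be
the columns of $\Omega$, and put $\Delta_i=\omega_i\omega_i^T-I$. For $f:[n]^r\to\R$,
define
\[
T_r(f)=\frac1{(k)_r}\sum_{i_1,\dots,i_r\text{ distinct}}\ \sum_{t\in[n]^r}
f(t)\prod_{h=1}^r(\Delta_{i_h})_{t_{h-1}t_h},\qquad t_0:=t_r .
\]
This random variable has mean zero. When $f(t)=\prod_h(R_h)_{t_ht_h}$ for diagonal
matrices $R_h$, we write
\[
T_r(R_1,\dots,R_r)=\frac1{(k)_r}\sum_{i_1,\dots,i_r\text{ distinct}}
\tr(\Delta_{i_1}R_1\cdots\Delta_{i_r}R_r),
\]
which is invariant under cyclic shifts of its arguments. The next lemma is Hoeffding's
decomposition~\cite{Hoe} of $U$. Decompositions of this type are also used for the
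variance of moment estimators of quantum states in~\cite{BST}.

\begin{lemma}\label{lem:split}
We have $U-s_p=\sum_{r=1}^pT_r(f_r)$, where
\[
f_r(t)=\sum_{\substack{d_1+\dots+d_r=p\\ d_h\ge1}}d_r\,
\lambda_{t_1}^{d_1}\cdots\lambda_{t_r}^{d_r}.
\]
\end{lemma}

\begin{proof}
Expand $Z_\tau=\tr\big((I+\Delta_{i_1})\Lambda\cdots(I+\Delta_{i_p})\Lambda\big)$. Suppose
that $\Delta$ is chosen at the positions $a_1<\dots<a_r$. Put $d_h=a_{h+1}-a_h$ for $h<r$
and $d_r=p+a_1-a_r$. Averaging this term over $\tau$ gives
$T_r(\Lambda^{d_1},\dots,\Lambda^{d_r})$. Each vector $d$ arises from exactly $d_r$ sets of
positions, one for each $a_1\in[d_r]$. The term without any $\Delta$ is $s_p$.
\end{proof}

\subsubsection{A comparison principle}\label{sec:compare}

\begin{lemma}\label{lem:compare}
Let $q$ be a positive integer.
\begin{enumerate}
\item[(a)] If $0\le f\le g$ pointwise, then $\E\,T_r(f)^q\le\E\,T_r(g)^q$.
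\item[(b)] The moment $\E\,T_r(R_1,\dots,R_r)^q$ is a polynomial in the traces
$\tr(R_{h_1}\cdots R_{h_j})$ with $j\ge2$. Its coefficients are nonnegative and depend
only on $k$, $r$ and $q$, and not on the dimension.
\end{enumerate}
\end{lemma}

\begin{proof}
Each entry $(\Delta_i)_{ab}=\Omega_{ai}\Omega_{bi}-\delta_{ab}$ contains two Gaussian
factors. By Wick's formula for centered products~\cite[Chapter~3]{Jan}, the expectation of
a product of such entries counts the pairings of the Gaussian factors with two properties:
paired factors have the same row and column indices, and no factor is paired with the
other factor of its own entry. All these expectations are nonnegative, which proves (a).

For (b), expand the $q$-th power, and fix the column indices and the pairing. Each of the
$rq$ occurrences of a matrix $R_h$ sits between two Gaussian factors that share its row
index. The pairing links these occurrences into closed loops. Summing over the row indices
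gives, for each loop, the trace of the product of the matrices on it. A loop with only one
matrix would pair the two factors adjacent to that matrix. For $r=1$ these factors belong
to the same entry, and for $r\ge2$ they have different column indices. Hence no such loop
occurs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:KV}]
Expand \eqref{eq:KV} as in Lemma~\ref{lem:split}. Terms that involve different sets of
matrices $\Delta_i$ are uncorrelated. Keeping only the sets of size $p$ gives
\[
\var(\KV)\ge\binom kp^{-1}\E\big[\tr(\Delta_1\Lambda\cdots\Delta_p\Lambda)\big]^2 .
\]
In Wick's formula, pairing every factor of the first trace with its copy in the second
contributes $s_2^p$, and all other contributions are nonnegative. The last claim follows
from $\binom kp\le(ek/p)^p$.
\end{proof}

\subsubsection{Moments of a single term}\label{sec:moment}

We use two standard facts. First, if $F$ is a real polynomial in independent standard
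Gaussian variables and $q\ge2$, the Maurey--Pisier inequality~\cite[Theorem~2.2]{Pis} gives
\begin{equation}\label{eq:pisier}
\|F-\E F\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F\|_2\,\big\|_{L^q}.
\end{equation}
Second, let $\xi_i\in\R^N$ be independent standard Gaussian vectors and let $b_i$ be
deterministic complex numbers. Then, for $q\ge1$,
\begin{equation}\label{eq:net}
\Big\|\,\Big\|\sum_ib_i(\xi_i\xi_i^T-I)\Big\|\,\Big\|_{L^q}
\le C\Big(\|b\|_2\sqrt{N+q}+\|b\|_\infty(N+q)\Big).
\end{equation}
To see this, treat real and imaginary parts separately. For real $b$, Bernstein's
inequality bounds the quadratic form at a fixed unit vector by
$C(\|b\|_2\sqrt u+\|b\|_\infty u)$ in absolute value, with probability at least
$1-2e^{-u}$. A union bound over a $1/4$-net with at most $9^N$ points, followed by
integration of the tail, gives~\eqref{eq:net}; see~\cite[Sections 2.8 and 4.4]{Ver}.

The next lemma is the main step, and its proof borrows two ideas. Comparing moments with
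those of a smaller model is the method of Bandeira and van Handel~\cite{BvH} for matrices
with independent entries. Random complex weights that cancel unwanted index patterns are
used to count cycles in data streams~\cite{MMPS}.

\begin{lemma}\label{lem:moment}
Let $R_1,\dots,R_r$ be diagonal matrices with nonnegative, nonincreasing diagonal entries.
If $q\ge2$ is even and $rq\le k$, then
\[
\|T_r(R_1,\dots,R_r)\|_{L^q}\le C^r\sqrt{\frac qk}\,\|R_1\|_F
\prod_{h=2}^r\left(\frac{\|R_h\|_F^2+rq\|R_h\|^2}{k}\right)^{1/2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reducing the dimension.} Put $N=rq$, and pad the matrices with zeros if
$n<N$. Let $\gamma_h=\|R_h\|_F/\sqrt N$. Let $R_h'$ be the $2N\times2N$ diagonal matrix
whose diagonal consists of the first $N$ entries of $R_h$ followed by $N$ copies of
$\gamma_h$. By monotonicity, $(R_h)_{tt}\le\gamma_h$ for $t>N$. For $j\ge2$, the
Cauchy--Schwarz inequality therefore gives
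\[
\sum_{t>N}\prod_{i=1}^j(R_{h_i})_{tt}
\le\|R_{h_1}\|_F\|R_{h_2}\|_F\prod_{i=3}^j\gamma_{h_i}=N\prod_{i=1}^j\gamma_{h_i}.
\]
Thus $\tr(R_{h_1}\cdots R_{h_j})\le\tr(R'_{h_1}\cdots R'_{h_j})$ whenever $j\ge2$. By
Lemma~\ref{lem:compare}(b), it suffices to bound $T':=T_r(R_1',\dots,R_r')$, in which
$\Omega$ is now $2N\times k$. Note that
\begin{equation}\label{eq:Rprime}
\|R_1'\|_F^2\le2\|R_1\|_F^2,\qquad N\|R_h'\|^2\le\|R_h\|_F^2+N\|R_h\|^2 .
\end{equation}

\emph{Step 2: removing the restriction to distinct indices.} Let
$v_i=2e^{\mathrm i\phi_i}$, where $\phi_1,\dots,\phi_k$ are independent of each other and
of $\Omega$, with density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi)$. Then $\E v_i=1$ and
$\E v_i^j=0$ for $j\ge2$. Hence $\E[v_{i_1}\cdots v_{i_r}]$ is $1$ if the indices are
distinct and $0$ otherwise. With $M=k^{-1}\sum_iv_i\Delta_i$, it follows that
\begin{equation}\label{eq:weights}
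T'=\frac{k^r}{(k)_r}\,\E_v\tr(MR_1'\cdots MR_r'),\qquad
\frac{k^r}{(k)_r}\le\frac{r^r}{r!}\le e^r .
\end{equation}

\emph{Step 3: bounding the gradient.} The derivative of $M$ with respect to $\Omega$ in a
direction $\dot\Omega$ with $\|\dot\Omega\|_F=1$ is
\[
\dot M=k^{-1}\big(\dot\Omega\diag(v)\Omega^T+\Omega\diag(v)\dot\Omega^T\big),
\qquad\text{so}\qquad\|\dot M\|_F\le4\|\Omega\|/k .
\]
Differentiating the trace in~\eqref{eq:weights} produces $r$ terms. In each of them we
bound $\dot M$ and $R_1'$ in the Frobenius norm and all other factors in the spectral
norm. This gives
\[
\|\nabla T'\|_2\le\frac{4re^r}{k}\,\|R_1'\|_F\prod_{h=2}^r\|R_h'\|\cdot
\E_v\big[\|\Omega\|\,\|M\|^{r-1}\big].
\]
Fix $v$, and recall that $N\le k$. By \eqref{eq:net}, the $L^N$ norm of $\|M\|$ is at most
$C\sqrt{N/k}$. Since $\|\Omega\|^2\le k+\|\sum_i\Delta_i\|$, the $L^N$ norm of
$\|\Omega\|$ is at most $C\sqrt k$. As $N=rq$, H\"older's inequality with $r$ factors
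yields
\[
\big\|\,\|\Omega\|\,\|M\|^{r-1}\big\|_{L^q}\le C^r\sqrt k\,(N/k)^{(r-1)/2}.
\]
By Minkowski's inequality, the same bound holds after averaging over $v$. Since
$\E T'=0$, the claim follows from \eqref{eq:pisier} and \eqref{eq:Rprime}.
\end{proof}

\subsubsection{The upper bounds}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use \eqref{eq:scale} with $\eta=\eps$, and write $K=K(A,\eps)$. Fix $r\in[p]$. We majorize
$f_r$ by a sum of $r$ product functions. Put
\[
y_t=e^{-r/p}\min\{x_t,1\},\qquad\alpha_t=\sum_{d=1}^py_t^d,\qquad
\beta_t=\alpha_t\max\{x_t,1\}^p .
\]
Both $\alpha_t$ and $\beta_t$ are nonincreasing in $t$. Moreover,
\begin{equation}\label{eq:ab}
\alpha_t\le\frac1{e^{r/p}-1}\le\frac pr,\qquad
\sum_t\alpha_t^2\le\sum_t\beta_t^2\le2K .
\end{equation}
The last inequality holds term by term. If $x_t>1$, then $\beta_t^2\le p^2x_t^{2p}$. If
$x_t\le1$, then $\beta_t^2\le2\kappa(x_t)$ by~\eqref{eq:phi}.

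When $d_1+\dots+d_r=p$, we have
\[
\prod_hx_{t_h}^{d_h}\le e^r\Big(\max_h\max\{x_{t_h},1\}^p\Big)\prod_hy_{t_h}^{d_h}.
\]
Also $d_ry_{t_r}^{d_r}\le\alpha_{t_r}$, because $y_{t_r}\le1$. Summing over
$d_1,\dots,d_{r-1}$, which determine $d_r$, we obtain
\[
0\le f_r(t)\le\rho^pe^r\sum_{h=1}^r\beta_{t_h}\prod_{i\ne h}\alpha_{t_i}.
\]
Lemma~\ref{lem:compare}(a), the triangle inequality and cyclic invariance now give
\[
\|T_r(f_r)\|_{L^q}\le\rho^p\,re^r\,
\big\|T_r\big(\diag(\beta),\diag(\alpha),\dots,\diag(\alpha)\big)\big\|_{L^q}.
\]
We may assume $C_0\ge1$, so that $rq\le k$. By Lemma~\ref{lem:moment} and \eqref{eq:ab},
\[
\|T_r(f_r)\|_{L^q}
\le\rho^p\,re^rC^r\sqrt{\frac{2qK}{k}}\left(\frac{2K+p^2q/r}{k}\right)^{(r-1)/2}
\le\sqrt q\,\rho^p\left(\frac{C_1(K+p^2q)}{k}\right)^{r/2}
\]
for some $C_1\ge1$. Take $C_0=25C_1$. Lemmas~\ref{lem:RB} and~\ref{lem:split} then yield
\[
\|\RA-s_p\|_{L^q}\le\sqrt q\,\rho^p\sum_{r\ge1}5^{-r}=\frac{\sqrt q}4\,\eps s_p .\qedhere
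\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
For (a), take $q=2$ and note that $p^2\le2K(A,\eps)$ by~\eqref{eq:Klow}.

For (b), choose an even $q$ with $L\le q\le2L$, and apply Theorem~\ref{thm:upper} with
accuracy $\eps/\sqrt L$. It gives
$\|\RA-s_p\|_{L^q}\le(\sqrt2/4)\eps s_p\le\eps s_p/e$. By Markov's inequality, the failure
probability is at most $e^{-q}\le\delta$.

For (c), let $C=4C_0$ and choose $\eta$ so that $\rho^{2p}$ equals the claimed bound. Then
$p^2s_{2p}/\rho^{2p}\le k/C$ and $js_j/\rho^j\le k/(Cj^2)$ for $2\le j\le p$. Hence
$K(A,\eta)+2p^2\le4k/C=k/C_0$, and Theorem~\ref{thm:upper} applies with $q=2$.
\end{proof}

\subsubsection{The lower bounds}\label{sec:lower}

We hide a random low-rank perturbation in the sketch and bound the second moment of the
likelihood ratio. This strategy is used for sketching in~\cite{LW}, with conditioning
in~\cite{PWBM}, and with truncation to low degree in~\cite{KWB}. To obtain constants free
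of $p$, we adapt the perturbation to the resolvent of $\Lambda$ and normalize it so that
the new eigenvalues are known exactly.

Discard the zero eigenvalues, and write the compact singular value decomposition as
$A=W_1\Lambda^{1/2}W_2^T$, with $\Lambda$ of size $n_0\times n_0$. For $\Psi\succeq0$, let
\[
B_\Psi=W_1\Lambda^{1/2}(I+\Psi)^{1/2}W_2^T .
\]
This matrix has the same row and column spaces as $A$, and $B_\Psi B_\Psi^T\succeq AA^T$.
Its sketch is $W_1\Lambda^{1/2}X$, where $X\in\R^{n_0\times k}$ has independent
$N(0,I+\Psi)$ columns. We may therefore regard $X$ as the observation. Let $X_0$ be a
standard Gaussian $n_0\times k$ matrix, and let $P$ be its law, which corresponds to $A$.

With the scaling \eqref{eq:scale} and $K=K(A,\eta)$, define
\[
\mathcal I=\{t:x_t\le1\},\qquad\mu=4^{1/p}\rho,\qquad
a_t=\begin{cases}\lambda_t/(\mu-\lambda_t),&t\in\mathcal I,\\0,&t\notin\mathcal I,\end{cases}
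\]
and put $D=\sum_ta_t^2$ and $D_0=p^2\sum_tx_t^{2p}$. For $t\in\mathcal I$, we have
$a_t\le1/(4^{1/p}-1)\le p$ and
\[
a_t^2=\sum_{j\ge2}(j-1)4^{-j/p}x_t^j\ge\frac18\sum_{j=2}^pjx_t^j .
\]
For $t\notin\mathcal I$, we have $\sum_{j=2}^pjx_t^j\le p^2x_t^{2p}$. Hence
$K\le2D_0+8D$, and so
\begin{equation}\label{eq:dich}
D_0\ge K/4\qquad\text{or}\qquad D\ge K/16 .
\end{equation}

\begin{lemma}\label{lem:plant}
Let $V\in\R^{n_0\times\ell}$ vanish on the rows outside $\mathcal I$ and satisfy
$V^T\diag(a)V=I_\ell$. Then $B=B_{VV^T}$ satisfies
\[
s_p(B)\ge s_p(A)+3\ell\rho^p,\qquad K(B,\eta)\le K+20\ell p^2 .
\]
\end{lemma}

\begin{proof}
The nonzero squared singular values of $B$ are the eigenvalues of
$\Lambda+\Lambda^{1/2}VV^T\Lambda^{1/2}$. This matrix differs from $\Lambda$ only in the
block indexed by $\mathcal I$, to which we restrict. For $y\in\R^\ell$, the vector
$z=(\mu I-\Lambda)^{-1}\Lambda^{1/2}Vy$ satisfies $V^T\Lambda^{1/2}z=y$, and hence
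\[
(\Lambda+\Lambda^{1/2}VV^T\Lambda^{1/2})z=\Lambda z+\Lambda^{1/2}Vy=\mu z .
\]
So $\mu$ is an eigenvalue of multiplicity at least $\ell$. By Weyl's inequalities, the
$(\ell+i)$-th largest new eigenvalue of the block lies between the $(\ell+i)$-th and the
$i$-th largest old ones, which are at most $\rho<\mu$. The $\ell$ largest new eigenvalues
thus equal $\mu$. It follows that $s_p(B)\ge s_p(A)+\ell(\mu^p-\rho^p)$ and that
$s_j(B)\le s_j(A)+\ell\mu^j$ for all $j$. The scale $\rho$ of $B$ is at least that of $A$,
so $K(B,\eta)\le K+\ell\,\kappa(4^{1/p})\le K+20\ell p^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $\eta=\eps$. By Lemma~\ref{lem:RB}, the hypothesis implies $\var(\RA)\le\rho^{2p}$.
The Fisher information matrix of the parameters $\log\lambda_t$ is $(k/2)I$, so the
Cram\'er--Rao bound gives $\var(\RA)\ge2p^2s_{2p}/k$. Hence $k\ge2D_0$, which settles the
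first case of~\eqref{eq:dich}.

In the second case, let $v_t=\pm\sqrt{a_t/D}$ with independent uniform signs, let
$g\sim N(0,I_k)$, and put $S=vg^T$, where $v$, $g$ and $X_0$ are independent. Given $v$,
the matrix $X_0+S$ has independent $N(0,I+vv^T)$ columns. Write $\RA=F(X)$, a polynomial
of degree $2p$, and put $F_j=\E\nabla^jF(X_0)$. Unbiasedness, Lemma~\ref{lem:plant} with
$\ell=1$, and Taylor's formula give
\[
3\rho^p\le\E F(X_0+S)-\E F(X_0)=\sum_{j=1}^{2p}\frac{\langle F_j,\E S^{\otimes j}\rangle}{j!}.
\]
The Hermite expansion of $F$ gives $\var F(X_0)=\sum_{j\ge1}\|F_j\|_F^2/j!$. Let primes
denote independent copies. By the Cauchy--Schwarz inequality,
\[
9\le\sum_{j=1}^{2p}\frac{\E\langle S,S'\rangle^j}{j!}
=\sum_{i=1}^p\frac{\E\langle v,v'\rangle^{2i}\ \E\langle g,g'\rangle^{2i}}{(2i)!}.
\]
Here $\langle v,v'\rangle$ is a Rademacher sum of variance $1/D$, so
$\E\langle v,v'\rangle^{2i}\le(2i-1)!!\,D^{-i}$. For $i\le p\le k$, we also have
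\[
\E\langle g,g'\rangle^{2i}=(2i-1)!!\,k(k+2)\cdots(k+2i-2)\le(2i-1)!!\,(3k)^i .
\]
Since $((2i-1)!!)^2\le(2i)!$, we get $9\le\sum_{i=1}^p(3k/D)^i$. Therefore
$k\ge D/6\ge K/96$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $\eta=\eps/\sqrt L$, so that $\eps s_p=\sqrt L\rho^p$. Suppose that a test exists. Its
rejection region $\mathcal R$ has probability at most $\delta$ under $A$ and at least
$1-\delta$ under each $B\in\mathcal B$. Internal randomness of the test can be appended to
the observation and does not change any likelihood ratio. We derive a contradiction in
both cases of~\eqref{eq:dich}, using $\delta e^{L/4}=\delta^{3/4}<0.36$.

\emph{Case 1: $D_0\ge K/4$.} Let $B=B_\Psi$ with $\Psi=\diag(\psi_t)$ and
$\psi_t=3p\sqrt L\,x_t^p/D_0$. Then
\[
s_p(B)-s_p(A)\ge\sum_tp\,\psi_t\lambda_t^p=3\sqrt L\rho^p=3\eps s_p,\qquad
\sum_t\psi_t^2=\frac{9L}{D_0}\le\frac{36L}K\le\frac{36}{p^2}.
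\]
In particular $\psi_t\le6/p$, so $s_j(B)\le e^{12}s_j(A)$ for $j\le2p$. Thus
$B\in\mathcal B$ if $C\ge e^{12}$. Let $Q$ be the law of $X$ under $B$. If $k\le K/72$, then
\[
\int\Big(\frac{dP}{dQ}\Big)^2dQ=\prod_t\Big(1+\frac{\psi_t^2}{1+2\psi_t}\Big)^{k/2}
\le e^{18kL/K}\le e^{L/4}.
\]
The Cauchy--Schwarz inequality gives
$(3/4)^2\le P(\mathcal R^c)^2\le Q(\mathcal R^c)e^{L/4}<0.36$, a contradiction.

\emph{Case 2: $D\ge K/16$.} Put $\ell=\lceil\sqrt L\,\rceil\le2\sqrt L$. By~\eqref{eq:Klow},
\begin{equation}\label{eq:ell}
\ell p^2\le4\eps K\le64\eps D .
\end{equation}
Let $\Xi\in\R^{n_0\times\ell}$, with rows $\xi_t^T$, and $G\in\R^{k\times\ell}$ be standard
Gaussian matrices, independent of each other and of $X_0$. Define
\[
V_0=\diag(2a/D)^{1/2}\,\Xi,\qquad
\Gamma=V_0^T\diag(a)V_0=\sum_tb_t\,\xi_t\xi_t^T,\qquad b_t=2a_t^2/D .
\]
We have $\sum_tb_t=2$. From $a_t\le p$ and \eqref{eq:ell}, we get
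$\|b\|_\infty\le128\eps/\ell$ and $\|b\|_2^2\le256\eps/\ell$. Hence \eqref{eq:net} gives
$\E\|\Gamma-2I\|\le C\sqrt\eps$. It also gives $\E\|G\|^2\le C(k+\ell)$, and
$k+\ell\le80cD$. If $c$ is small enough, Markov's inequality shows that the event
\[
\mathcal E=\{\Gamma\succeq I\}\cap\{\|G\|^2\le D/32\}
\]
has probability at least $0.9$.

On $\{\Gamma\succeq I\}$, put $V=V_0\Gamma^{-1/2}$ and $S=VG^T$. Then
$V^T\diag(a)V=I_\ell$, so $B_{VV^T}\in\mathcal B$ by Lemma~\ref{lem:plant}
and~\eqref{eq:ell}. Given $\Xi$, the matrix $X_0+S$ has the law of the observation under
$B_{VV^T}$. The sub-probability measure
$Q(\cdot)=\Prob(\mathcal E\cap\{X_0+S\in\cdot\,\})$ therefore satisfies
$Q(\mathcal R)\ge0.9-\delta\ge0.65$.

The density of $Q$ with respect to $P$ at $X$ is
$\E[\mathbf 1_{\mathcal E}\exp(\langle X,S\rangle-\|S\|_F^2/2)]$. With primes denoting
independent copies, this gives
\[
\int\Big(\frac{dQ}{dP}\Big)^2dP
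=\E\big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\,e^{\langle S,S'\rangle}\big],
\qquad\langle S,S'\rangle=\langle S^TV',G'\rangle .
\]
Drop the constraint on $G'$ and integrate over $G'$. The result is
$\exp(\|S^TV'\|_F^2/2)$, which is at most $\exp(\|S^TV_0'\|_F^2/2)$ because
$\Gamma'\succeq I$. Next drop the constraint on $\Gamma'$ and integrate over $\Xi'$. The
$\ell$ columns of $S^TV_0'$ are independent centered Gaussian vectors with covariance
\[
\frac2D\,S^T\diag(a)S=\frac2D\,GG^T .
\]
On $\mathcal E$, this matrix has rank at most $\ell$ and norm at most $1/16$. Therefore
\[
\int\Big(\frac{dQ}{dP}\Big)^2dP
\le\E\Big[\mathbf 1_{\mathcal E}\det\Big(I-\frac2DGG^T\Big)^{-\ell/2}\Big]
\le\Big(\frac{16}{15}\Big)^{\ell^2/2}\le e^{L/4}.
\]
The Cauchy--Schwarz inequality gives
$0.65^2\le Q(\mathcal R)^2\le P(\mathcal R)e^{L/4}<0.36$, again a contradiction.

Finally, $(1-\eps)(1+3\eps)>1+\eps$ for $\eps<1/3$. An estimator that succeeds at $A$ and
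on $\mathcal B$ would thus yield a test, by comparison of its output with
$(1+\eps)s_p(A)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Put $\vartheta=\eps n/\sqrt L$, $K_1=p^2L/\eps^2$ and
$K_2=n\sum_{j=2}^pj\vartheta^{-j/p}$. We have $s_{2p}\le s_p^2$, and H\"older's inequality
gives $s_j\le n^{1-j/p}s_p^{j/p}$ for $j\le p$. Hence $K(A,\eps/\sqrt L)\le K_1+K_2$ for
all $A$, and $O(K_1+K_2)$ columns suffice by Corollary~\ref{cor:upper}(b).

Conversely, $K(A,\eps/\sqrt L)$ is at least $K_1$ for a rank-one matrix and at least $K_2$
for $I_n$. Since $\max\{K_1,K_2\}\ge p^2L$, Theorem~\ref{thm:lower}(b) applied to one of
these two matrices shows that $c\max\{K_1,K_2\}$ columns are necessary.

It remains to compare $K_1+K_2$ with \eqref{eq:minimax}. If $\vartheta\ge e$, then
\eqref{eq:phi} with $x=\vartheta^{-1/p}$ gives
\[
K_2\asymp\frac{n(1-1/\vartheta)^2}{(\vartheta^{1/p}-1)^2}
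\asymp\frac{n}{((e+\vartheta)^{1/p}-1)^2}.
\]
For $\vartheta\ge2^p$, this is $\asymp n\vartheta^{-2/p}$. If $\vartheta<e$, then both
$K_2$ and the second term of \eqref{eq:minimax} are at most
$p^2n\max\{1,1/\vartheta\}\le ep^2\sqrt L/\eps\le eK_1$.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples are evaluations of \eqref{eq:K}; we report no numerical
experiments. In each of them $\eps$ is below a small absolute constant.

\begin{example}[Fast decay]
Let $\sigma_t=0.8^t$ or $\sigma_t=t^{-2}$, two of the test spectra in~\cite{CC}. Then
$s_j\le2\lambda_1^j$ for all $j\ge2$. With Remark~\ref{rem:rule}, this gives
$p^2/(4\eps^2)\le K(A,\eps)\le3p^2/\eps^2$. The optimal sketch size is thus
$\asymp p^2\eps^{-2}\log(1/\delta)$ for every $\delta\le1/4$, whatever the size of the
matrix.
\end{example}

\begin{example}[Rank one plus a noise floor]
Let $p\ge3$, $\sigma_1=1$ and $\sigma_2^4=\dots=\sigma_n^4=\varrho/(n-1)$, and let
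$n\to\infty$ with $\varrho$ fixed. The spectral distance from $A$ to a rank-one matrix
tends to zero. Moreover, $s_2=1+\varrho$ and $s_j\to1$ for $j\ge3$, so in the limit
\[
K(A,\eps)\asymp p^2\eps^{-2}+\varrho\,\eps^{-2/p}.
\]
For the same variance, $\KV$ needs at least $p\varrho\,\eps^{-2/p}/e$ columns by
Proposition~\ref{prop:KV}. The bound of~\cite{CC} needs at least
$p^2\varrho\,\eps^{-2/p}/e$ columns by Remark~\ref{rem:CC}, and the bound of~\cite{HKLN}
diverges with $n$.
\end{example}

\begin{example}[No decay]
Let $A=I_n$, and fix $p\ge3$ and $k\ge Cp^2$. For large $n$, the term $j=2$ dominates in
Corollary~\ref{cor:upper}(c). Together with Proposition~\ref{prop:KV}, this gives
\[
\var(\RA)\le\Big(\frac{Cn}k\Big)^p,\qquad\var(\KV)\ge p!\,\Big(\frac nk\Big)^p .
\]
On the same sketch, averaging over rotations reduces the variance by a factor of at least
$p!/C^p$.
\end{example}

\section{Discussion}\label{sec:disc}

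The quantity $K(A,\eps)$ describes, up to absolute constants, the sketch size at which the
best unbiased estimator of $\|A\|_{2p}^{2p}$ reaches relative standard deviation $\eps$.
Replacing $\eps$ by $\eps/\sqrt{\log(1/\delta)}$ gives the cost of high confidence, also
for biased estimators. Using only increasing cycles can lose a factor of order $p$ in the
sketch size, and averaging over rotations recovers it in polynomial time.

The results have three limitations. First, the constants are not optimized, and the sum
\eqref{eq:zonal} has terms of both signs; we have not studied its behavior in
floating-point arithmetic. Second, when $\delta$ is so small that
$p^2L>K(A,\eps/\sqrt L)$, we prove optimality only in the worst case and not at each
matrix. Third, the lower bounds concern estimators that see $Y$ alone, as when the columns
are samples from an unknown Gaussian distribution. They do not cover methods that also use
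$\Omega$ or further products with $A$.

\end{document}
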